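# How Many Samples Does a Radial Basis Function Portfolio Need? Minimax Bounds and the Role of Asymptotic Elasticity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bazier-Matte and Delage obtained guarantees for radial basis function (RBF) portfolios that do not depend on the number $p$ of market features. We study how far such guarantees can be improved by any investment algorithm. We consider one risky asset with bounded returns, features lying within $\rho$ bandwidths of the origin, and a Lipschitz sublinear utility. The optimal policy has kernel norm at most $B$ and a bounded certainty equivalent, and a small accuracy and the confidence level are fixed.

For utilities of asymptotic elasticity below one, we determine the minimax sample size within a factor $O(p^{1/4})$, and within a constant factor when $p\ge\ln^2B$. For $B$ large relative to $p$ it is $Be^{\rho\sqrt p}$ up to the former factor. For $p=\lceil(\ln B)^a\rceil$ it is $B^{\max\{1,\,2-2/a\}+o(1)}$. The elasticity condition is exact: for fixed $p$, the sample size is $O(B)$ if and only if the asymptotic elasticity is below one.

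**KEYWORDS** Portfolio optimization; Minimax lower bound; Gaussian kernel; Asymptotic elasticity

## 1. Introduction

Two developments in expected utility theory motivate this work. Kramkov and Schachermayer (1999) identified an asymptotic elasticity below one as the condition under which utility maximization is well posed in general markets. Later, Brandt et al. (2009) proposed to fit investment policies directly to side information, which turned portfolio choice into a learning problem. We will see that the first condition also governs the difficulty of this learning problem.

Bazier-Matte and Delage (2020), henceforth BMD, gave finite sample guarantees for regularized policies. With an RBF kernel and an optimal policy of norm $B$, their suboptimality bound is of order $\lambda B^2+1/(\lambda\sqrt n)$, whatever the number $p$ of features. A fixed accuracy then calls for $O(B^4)$ samples. A direct use of Sridharan et al. (2009) lowers this to $O(B^2)$. We ask how many samples are really needed. In the setting of Section 2 (one risky asset, clipped features, a bounded optimal certainty equivalent and a fixed small accuracy), we make four contributions.

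1. We prove an explicit lower bound for every Lipschitz sublinear utility and every algorithm, including algorithms that do not return a kernel policy.
2. For elasticity below one, we match this bound within a factor $O(p^{1/4})$. The regularized policy of BMD matches it within $O(p^4)$.
3. For the same utilities, we locate a transition at about $\ln^2B$ features. We also show that the dimension-free order $B^2$ is attained only when $p$ is at least a power of $B$.
4. We show that a sample size linear in $B$ is impossible for every utility of elasticity one, even with a single feature.

Several earlier results are close to ours. Dimension-free quadratic lower bounds for Lipschitz losses appear in Srebro et al. (2010) and, for uniform approximation, in Alishahi et al. (2026). They choose high-dimensional feature vectors freely, whereas ours must come from a Gaussian kernel on $\mathbb R^p$. The capacity of that kernel was studied by Kühn (2011), Belkin (2018), and Steinwart and Fischer (2021). For bounded utilities and fixed $p$, their estimates and standard deviation inequalities already give a linear sample size up to logarithms. Lu et al. (2023) study least squares kernel regression with a fixed norm and a polynomially growing dimension.

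The closest work is Sakaue (2026), who obtains optimal small-loss regret bounds in online convex optimization. Our sharper upper bound uses his algorithm. For a utility that is unbounded above, the comparator's loss need not be small, and elasticity supplies the missing control. His lower bounds concern freely chosen loss sequences and do not give lower bounds for our markets. Finally, mixing observations of very different magnitudes is a device that Hazan et al. (2014) used against proper logistic regression.

Section 2 presents the model. Sections 3 and 4 give the lower and upper bounds, and Section 5 examines their dependence on $p$. Section 6 treats elasticity one, and Section 7 concludes. The proofs are in the appendix.

## 2. Model and Assumptions

A market is a distribution $F$ of side information $X\in\mathbb R^p$ and an excess return $R$. A policy is a bounded measurable function $\pi$ giving the position in the risky asset. Its performance is
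$$\mathrm{EU}(\pi):=\mathbb E_F[u(R\,\pi(X))],\qquad \mathrm{CE}(\pi):=u^{-1}(\mathrm{EU}(\pi)).$$
Throughout, the utility satisfies the conditions of BMD, and $u'$ denotes its right derivative.

**Assumption 1.** *The utility $u:\mathbb R\to\mathbb R$ is strictly increasing, concave and $\gamma$-Lipschitz, with $u(0)=0$, $u'(0)=1$, and $u(y)=o(y)$ as $y\to+\infty$.*

Its asymptotic elasticity is
$$\mathrm{AE}(u):=\limsup_{y\to\infty}\frac{y\,u'(y)}{u(y)}\in[0,1].$$
It is below one if $u$ is bounded above, or is a logarithmic or power utility for large gains.

Let $\mathcal W$ be the reproducing kernel Hilbert space of $\exp(-\|x-x'\|_2^2/2)$. We measure features in bandwidths and rescale returns to $[-1,1]$.

**Assumption 2.** *Almost surely, $|R|\le1$ and $X\in\mathcal S_X:=\{x:\|x\|_2\le\rho\}$. There is no arbitrage: if $R\pi(X)\ge0$ almost surely, then $R\pi(X)=0$ almost surely.*

We keep $\rho>0$ fixed. This covers features clipped at a fixed radius, and also features of norm $O(\sqrt p)$ with a bandwidth proportional to $\sqrt p$.

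**Assumption 3.** *Some $w^\star\in\mathcal W$ with $\|w^\star\|\le B$ maximizes $\mathrm{EU}$ over all policies, and $\mathrm{CE}(w^\star)\le1$.*

Since $\mathcal W$ is dense in $L^1$ of the feature distribution (Steinwart and Christmann 2008, Chapter 4), optimality within $\mathcal W$ is an equivalent requirement. The cap on the certainty equivalent lets us convert utility into return. With $V:=\mathrm{EU}(w^\star)\in[0,u(1)]$, every policy satisfies
$$\frac{V-\mathrm{EU}(\pi)}{\gamma}\le \mathrm{CE}(w^\star)-\mathrm{CE}(\pi)\le\frac{V-\mathrm{EU}(\pi)}{u'(1)}.\tag{1}$$

An investment algorithm maps $n$ independent observations from $F$ to a policy $\hat\pi$. It may be randomized and may know $u$, $\rho$ and $B$. Let $n^\star(B,p)$ be the least $n$ for which some algorithm achieves
$$\mathbb P\big(\mathrm{CE}(\hat\pi)\ge\mathrm{CE}(w^\star)-\epsilon\big)\ge3/4\tag{2}$$
in every market satisfying Assumptions 2 and 3.

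To specify the accuracy, define for $z>0$
$$\tilde u(z):=\max_{y\ge0}\,\{u(y)-zy\},\qquad v:=\tfrac12\min\{u(1),\tilde u(1/2)\}>0 .$$
We fix $0<\epsilon\le v/(64\gamma)$. The positive constants $c$, $C$ and $B_0\ge1$ depend only on $u$, $\rho$ and $\epsilon$, and may change from line to line.

**Example.** Suppose that the asset often gains about $1/B$ and loses its whole value with probability $\beta/B$. A position of order $B$ is attractive for small $\beta$ and harmful for large $\beta$. Telling the two cases apart takes on the order of $B$ observations. Capping positions does not help, since it forfeits the gain in the first case. Our lower bound places this dilemma at many feature values at once.

## 3. Lower bounds for all investment algorithms

Our bounds involve the quantities
$$\Lambda_k:=\frac{\min\{B(\rho\sqrt p)^k,\;B^2\rho^{2k}\}}{k!},\qquad \Lambda(B,p):=\max_{k\ge0}\Lambda_k,\qquad \bar\Lambda(B,p):=\sum_{k\ge0}\Lambda_k .$$
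One can read $\Lambda_k$ as the cost of learning the interactions of order $k$ among the features.

**Theorem 1.** *Under Assumption 1, for all $p\ge1$ and $B\ge B_0$,*
$$n^\star(B,p)\ge c\,\Lambda(B,p).$$

The proof first builds two return distributions that call for different positions of size at most $b$ and take on the order of $b$ observations to distinguish. It then finds $m$ feature values at which a policy of norm $B$ can choose such positions independently. This forces $n\ge c\,mb$, and we optimize the trade-off between $m$ and $b$.

## 4. Suboptimality performance bounds

**Theorem 2.** *Under Assumption 1, if $\mathrm{AE}(u)<1$, then for all $p\ge1$ and $B\ge1$,*
$$n^\star(B,p)\le C\,\bar\Lambda(B,p).$$

Elasticity enters through one observation. Suppose that a nearly optimal policy had large expected gains offset by large expected losses. Halving its positions would remove at least half of the losses but clearly less than half of the gains, and the result would beat the optimum. Nearly optimal policies therefore have bounded expected absolute utility, however large $B$ is.

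The same observation applies to the policy studied by BMD,
$$\hat w:=\operatorname*{argmax}_{w\in\mathcal W}\ \frac1n\sum_{t=1}^nu(R_t\,w(X_t))-\lambda\|w\|^2 .$$

**Theorem 3.** *Under Assumption 1, suppose that $\mathrm{AE}(u)<1$ and $B\ge1$. Let $\lambda=\epsilon u'(1)/(4B^2)$ and $n\ge Cp^4\Lambda(B,p)$. Then $\hat w$ satisfies (2) in every market satisfying Assumptions 2 and 3.*

For fixed $p$, regularization is thus optimal up to a constant factor. The proof of Theorem 3 does not use the result of Sakaue (2026).

## 5. Big Data Phenomenon

**Corollary 1.** *Under Assumption 1, suppose that $\mathrm{AE}(u)<1$ and $B\ge B_0$.*

*(i) For every $p$, $c\Lambda\le n^\star\le Cp^{1/4}\Lambda$. If moreover $B\ge(\sqrt p/\rho)^{\rho\sqrt p}$, then*
$$c\,p^{-1/4}Be^{\rho\sqrt p}\le n^\star(B,p)\le C\,Be^{\rho\sqrt p}.$$

*(ii) If $p\ge\ln^2B$, then $c\Lambda\le n^\star\le C\Lambda$.*

*(iii) If $p=\lceil(\ln B)^a\rceil$ for a fixed $a>0$, then as $B\to\infty$,*
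$$n^\star(B,p)=B^{\max\{1,\;2-2/a\}+o(1)}.$$

*(iv) Along any sequence with $B\to\infty$, $n^\star(B,p)=o(B^2)$ if and only if $\ln p=o(\ln B)$.*

Side information therefore has a substantial price even with an RBF kernel. A dimension-free guarantee hides this price because it must cover the regime in which $p$ is a power of $B$.

## 6. Extension to utilities of elasticity one

**Theorem 4.** *(i) Under Assumption 1, if $\mathrm{AE}(u)=1$, then $n^\star(B,p)/B\to\infty$ as $B\to\infty$, for every $p\ge1$.*

*(ii) For every positive function $h$ with $h(B)\to\infty$, some utility satisfying Assumption 1 has $n^\star(B,1)\ge B^2/h(B)$ along a sequence $B\to\infty$, for all $\epsilon\le1/256$.*

Together with Theorem 3, part (i) shows that for each fixed $p$,
$$n^\star(B,p)=O(B)\quad\Longleftrightarrow\quad \mathrm{AE}(u)<1 .$$
Part (ii) shows that sublinearity alone guarantees no prescribed improvement over $B^2$.

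## 7. Discussion

For an investor with elasticity below one and a fixed set of clipped features, the sample requirement of an RBF portfolio is linear in the norm of the optimal policy, and no algorithm does better. The exponent starts to rise from one towards two at about $\ln^2B$ features.

These are worst-case statements, and the hard markets combine frequent small gains with rare large losses. We have not determined the optimal dependence on $\epsilon$. A gap of at most $O(p^{1/4})$ remains when $p<\ln^2B$, and we do not know how much of the factor $p^4$ is needed for the regularized policy.

## 8. Appendix

### 8.1. Proof of Theorem 1

**Definition 8.1.** Let $P_0,P_1$ be finitely supported distributions on $[-1,1]$, each giving positive probability to both signs, and let $g_i(a):=\mathbb E_{P_i}[u(Ra)]$. They form a *$(b,\chi)$-pair* if:

- each $g_i$ attains its maximum $V_i$ over $\mathbb R$ in $[-b,b]$, and $V_i\le u(1)$;
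- $V_0+V_1-g_0(a)-g_1(a)\ge v/4$ for every $a\in\mathbb R$;
- the chi-square divergence of $P_1$ from $P_0$ is at most $\chi$.

The first lemma applies Assouad's method (see Tsybakov 2009).

**Lemma 8.2.** *Suppose that a $(b,\chi)$-pair exists. Let $x_1,\dots,x_m\in\mathcal S_X$ have kernel matrix $\mathbb K\succeq\mu I$, where $0<mb^2\le\mu B^2$. Then $n^\star(B,p)>m/(8\chi)$.*

*Proof.* For $\omega\in\{0,1\}^m$, let $X$ be uniform on the $m$ points, and let $R$ have law $P_{\omega_j}$ given $X=x_j$. Choose maximizers $a_j\in[-b,b]$ of $g_{\omega_j}$. Their minimum norm interpolant has squared norm $a^T\mathbb K^{-1}a\le B^2$ and is optimal among all policies. Hence Assumptions 2 and 3 hold.

Given $\hat\pi$, let $\hat\omega_j$ minimize $V_i-g_i(\hat\pi(x_j))$ over $i\in\{0,1\}$. Let $Z$ be the fraction of indices with $\hat\omega_j\ne\omega_j$. The second property of the pair gives $V-\mathrm{EU}(\hat\pi)\ge vZ/8$.

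Suppose that $n\le m/(8\chi)$. Changing one $\omega_j$ from 0 to 1 changes the law of the sample by at most $n\chi/m\le1/8$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is at most $1/4$. For uniform $\omega$, each $\hat\omega_j$ is therefore wrong with probability at least $3/8$.

Thus $\mathbb EZ\ge3/8$ for some $\omega$. Since $Z\le1$, this gives $\mathbb P(Z>1/8)\ge2/7>1/4$. On that event, (1) yields a suboptimality greater than $v/(64\gamma)\ge\epsilon$. □

**Lemma 8.3.** *Let $0<z_0<z_1$ satisfy $\tilde u(z_0)\ge2v$ and $\tilde u(\frac{z_0+z_1}2)\le\tilde u(z_0)/4$. Let $y$ exceed every maximizer in the definition of $\tilde u(z_0)$. Then a $(b,\kappa/b)$-pair exists for all sufficiently large $b$, where*
$$\kappa:=\frac{2vy\,(z_1-z_0)^2}{z_0\,\tilde u(z_0)}.$$

*Proof.* Put $\theta:=v/\tilde u(z_0)\le1/2$. Let $P_i$ have mass $\theta$ at $y/b$, mass $q_i:=\theta yz_i/|u(-b)|$ at $-1$, and its remaining mass at 0.

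The ratio $|u(-b)|/b$ is at least one and has a finite limit. Together with sublinearity, this gives for each real $s$, as $b\to\infty$,
$$g_i(sb)\longrightarrow\bar g_i(s):=\theta\big(u(sy)-z_iy\max\{s,0\}\big).$$
By concavity, the convergence is uniform on $[-1,1]$.

The maximum of $\bar g_i$ is $\theta\tilde u(z_i)$. All its maximizers lie in $[0,1)$, because the maximizers defining $\tilde u(z)$ do not increase with $z$. For large $b$, each concave function $g_i$ therefore increases on $(-\infty,-b]$ and decreases on $[b,\infty)$. So $g_0$, $g_1$ and $g_0+g_1$ all attain their maxima in $[-b,b]$. It follows that $V_i\to\theta\tilde u(z_i)\le v<u(1)$, and
$$V_0+V_1-\max(g_0+g_1)\longrightarrow\theta\Big(\tilde u(z_0)+\tilde u(z_1)-2\tilde u\big(\tfrac{z_0+z_1}2\big)\Big)\ge\frac v2 .$$
Finally, once $q_0\le1/4$, the divergence is
$$(q_1-q_0)^2\Big(\frac1{q_0}+\frac1{1-\theta-q_0}\Big)\le\frac{2(q_1-q_0)^2}{q_0}\le\frac\kappa b.\qquad\square$$

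We also use a special case of the restricted invertibility theorem.

**Theorem 5** (Spielman and Srivastava 2012). *If $a_1,\dots,a_M\in\mathbb R^N$ satisfy $\sum_i a_ia_i^T=I$, then some $\lfloor N/4\rfloor$ of them have a Gram matrix whose eigenvalues are all at least $N/(4M)$.*

Since $\tilde u(1)=0$, Lemma 8.3 applies with $z_0=1/2$ and $z_1=3/2$. It gives $(b,\kappa/b)$-pairs for all $b\ge b_0$, where $\kappa$ and $b_0$ depend only on $u$. Lemma 8.2 with a single point then gives
$$n^\star(B,p)>B/(8\kappa)\qquad\text{for }B\ge b_0.\tag{3}$$
This suffices when $p<4\rho^2$, since then $\Lambda\le Be^{2\rho^2}$.

Now let $p\ge4\rho^2$. As $\Lambda_{k+1}/\Lambda_k\le\rho\sqrt p/(k+1)$, we have $\Lambda=\Lambda_k$ for some $k\le\rho\sqrt p\le p/2$. Using $1-t\ge e^{-2t}$ on $[0,1/2]$, we get
$$N:=\binom pk\ge e^{-k^2/p}\,\frac{p^k}{k!}\ge e^{-\rho^2}\frac{p^k}{k!}.$$

Consider the points $\rho s/\sqrt p$ with $s\in\{-1,1\}^p$, and put $\beta:=\rho^2/p$. Their kernel matrix has entries
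$$e^{-\rho^2}\prod_{i=1}^p(\cosh\beta+s_is_i'\sinh\beta).$$
Let $\phi(s):=(\prod_{i\in I}s_i)_{|I|=k}\in\mathbb R^N$. Expanding the product writes the kernel matrix as a sum of positive semidefinite matrices, one for each subset $I$ of coordinates. Keeping the subsets of size $k$ shows that it dominates $e^{-\rho^2}\beta^k$ times the Gram matrix of the $\phi(s)$.

Since $\sum_s2^{-p}\phi(s)\phi(s)^T=I$, Theorem 5 supplies $\lfloor N/4\rfloor$ points with
$$\mathbb K\succeq\mu I,\qquad\mu:=e^{-\rho^2}\beta^kN/4 .$$
Every subset of these points has the same property, and $c\rho^{2k}/k!\le\mu\le1$.

Set $m_0:=\min\{N/4,\ \mu B^2/b_0^2\}$. Then
$$B\sqrt{\mu m_0}=\min\big\{B\sqrt{\mu N}/2,\ \mu B^2/b_0\big\}\ge c\Lambda_k .$$
If $m_0<1$, then $c\Lambda_k\le B$ and (3) suffices. Otherwise take $m:=\lfloor m_0\rfloor$ of the points and $b:=B\sqrt{\mu/m}\ge b_0$. Lemma 8.2 gives
$$n^\star>\frac{mb}{8\kappa}=\frac{B\sqrt{\mu m}}{8\kappa}\ge c\Lambda_k.\qquad\square$$

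### 8.2. Proof of Theorem 2

**Lemma 8.4.** *Under Assumptions 1–3, if $\mathrm{AE}(u)<1$, every policy satisfies*
$$\mathbb E_F|u(R\pi(X))|\le C\big(1+V-\mathrm{EU}(\pi)\big).$$

*Proof.* Choose $\alpha<1$ and $y_0>0$ such that $yu'(y)\le\alpha u(y)$ for $y\ge y_0$. Integrating $u'/u$ gives $u(y)\le2^\alpha u(y/2)$ for $y\ge2y_0$. Also, $2u(y/2)-u(y)\ge0$ for all $y$ by concavity. Hence, for all $y$,
$$u(y)^+\le u(2y_0)+\frac{2u(y/2)-u(y)}{2^{1-\alpha}-1}.$$
Take expectations at $y=R\pi(X)$, and use $\mathrm{EU}(\pi/2)\le V$, $0\le V\le u(1)$ and $|u|=2u^+-u$. □

We use the standard feature map $\Phi(x)=e^{-\|x\|^2/2}(x^\nu/\sqrt{\nu!})_{\nu\in\mathbb N_0^p}$, and identify $w\in\mathcal W$ with its coefficients, so that $w(x)=\langle w,\Phi(x)\rangle$. Put
$$N_k:=\binom{p+k}k,\qquad\tau_k:=\frac{\rho^{2k}}{k!},\qquad M_k:=\min\{B\sqrt{N_k\tau_k},\,B^2\tau_k\}.$$
There are $N_k$ coordinates of degree at most $k$. For $x\in\mathcal S_X$, the coordinates of degree at least $k$ have total squared norm
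$$e^{-\|x\|^2}\sum_{i\ge k}\|x\|^{2i}/i!\le\tau_k .$$
Let $K=K(B)$ be the least $k$ with $B^2\tau_k\le N_k$.

**Lemma 8.5.** *We have $\max_kM_k\le C\Lambda(B,p)$ and $\sum_kM_k\le C\bar\Lambda(B,p)$.*

*Proof.* Observe that
$$\sqrt{N_k\tau_k}=\frac{(\rho\sqrt p)^k}{k!}\prod_{i=1}^k(1+i/p)^{1/2}.$$
For $k\le k_1:=\lceil2\rho\sqrt p+4\rho^2\rceil$, the product is at most $e^{k_1(k_1+1)/(4p)}\le C$, so $M_k\le C\Lambda_k$. For $k\ge k_1$, both $\rho\sqrt{p+k+1}/(k+1)$ and $\rho^2/(k+1)$ are at most $1/2$, so $M_{k+1}\le M_k/2$. □

**Theorem 6** (Sakaue 2026, Theorem 1). *Let $\mathcal Q$ be a compact convex subset of a Euclidean space with at least two points, and let $G,W>0$ be known. Suppose that $W\ge\mathbb E\sup_{q\in\mathcal Q}\langle Z,q\rangle$ for every centered random vector $Z$ satisfying $\mathbb Ee^{|\langle a,Z\rangle|}\le2$ for all $\|a\|_2\le1$. A deterministic algorithm chooses $q_t\in\mathcal Q$ from $g_1,\dots,g_{t-1}$ so that, for all inputs with $\|g_t\|_2\le G$, all $q\in\mathcal Q$ and all $n$,*
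$$\sum_{t=1}^n\langle g_t,q_t-q\rangle\le c_0\Big(GW+\Big(GW\sum_{t=1}^n\langle g_t,q-q_t\rangle^+\Big)^{1/2}\Big),$$
*where $c_0$ is universal.*

Put $\eta:=\epsilon u'(1)/(64\gamma)\le1/2$. We proceed in three steps.

**Step 1: compressing the high degrees.** We use a random projection, as in Balcan et al. (2006). Choose $L>K$ with $B\sqrt{\tau_L}\le\eta$. Let $\Psi(x)$ and $w'$ be the parts of $\Phi(x)$ and $w^\star$ of degrees $K,\dots,L-1$. Let $A$ be a matrix with $d:=\lceil B^2\tau_K/\eta^2\rceil$ rows and independent $N(0,1/d)$ entries. Let $\Pi$ be the projection onto the unit ball of $\mathbb R^d$.

For vectors $a,a'$ of norm at most one, the variable $\langle Aa,Aa'\rangle$ has mean $\langle a,a'\rangle$ and variance at most $2/d$. Moreover $\|Aa-\Pi Aa\|\le\big|\|Aa\|^2-\|a\|^2\big|$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E\big|\langle\Pi Aa,\Pi Aa'\rangle-\langle a,a'\rangle\big|\le3\sqrt{2/d}\le5/\sqrt d.\tag{4}$$

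Form $\psi(x)$ from the blocks of $\Phi(x)$ of degrees $0,\dots,K-1$, followed by the block $\sqrt{\tau_K}\,\Pi(A\Psi(x)/\sqrt{\tau_K})$. Form $q^\circ$ from the same blocks of $w^\star$, followed by $B\,\Pi(Aw'/B)$. Then $\|q^\circ\|\le\sqrt2B$. By (4), the policy $\pi^\circ:=\langle q^\circ,\psi\rangle$ satisfies
$$\mathbb E_A[V-\mathrm{EU}(\pi^\circ)]\le\gamma\big(5B\sqrt{\tau_K/d}+B\sqrt{\tau_L}\big)\le6\gamma\eta.\tag{5}$$

**Step 2: balancing the blocks.** Block $k$ of $\psi$ has squared norm at most $\tau_k$. Its dimension $d_k$ is at most $N_k$ for $k<K$, and $d_K=d$. Put $S:=\sum_{k\le K}\sqrt{d_k\tau_k}$. Since $B\sqrt{d\tau_K}\le\eta d\le1+B^2\tau_K/\eta$, the definition of $K$ and Lemma 8.5 give
$$BS\le1+\eta^{-1}\sum_kM_k\le C\bar\Lambda.\tag{6}$$

Let $\Theta$ be the diagonal matrix that multiplies block $k$ by $(\tau_k/d_k)^{1/4}$. Then $\|\Theta^{-1}\psi(x)\|^2\le S$ and $\operatorname{tr}\Theta^2=S$. Take $\mathcal Q:=\{\Theta q:\|q\|\le\sqrt2B\}$. Each $Z$ in Theorem 6 has $\mathbb EZ_i^2\le2$ in every coordinate, so
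$$\mathbb E\sup_{q\in\mathcal Q}\langle Z,q\rangle=\sqrt2B\,\mathbb E\|\Theta Z\|\le2B\sqrt S=:W .$$

**Step 3: learning.** Run the algorithm of Theorem 6 with $G:=\gamma\sqrt S$ and
$$\pi_t:=\langle q_t,\Theta^{-1}\psi\rangle,\qquad Y_t:=R_t\pi_t(X_t),\qquad g_t:=-u'(Y_t)R_t\Theta^{-1}\psi(X_t).$$
Let $Y_t^\circ:=R_t\pi^\circ(X_t)$. Concavity gives
$$\langle g_t,q_t-\Theta q^\circ\rangle=u'(Y_t)(Y_t^\circ-Y_t)\ge u(Y_t^\circ)-u(Y_t).$$
In particular, $\langle g_t,\Theta q^\circ-q_t\rangle^+\le|u(Y_t)|+|u(Y_t^\circ)|$.

Write $\Delta:=\frac1n\sum_t\mathbb E[V-\mathrm{EU}(\pi_t)]$, which is finite. Both $\pi_t$ and $\pi^\circ$ are independent of $(X_t,R_t)$. Taking expectations in Theorem 6, and using Jensen's inequality, Lemma 8.4 and (5), we obtain
$$\Delta\le6\gamma\eta+C\frac{BS}n+C\sqrt{\frac{BS(1+\Delta)}n}\le6\gamma\eta+\eta(1+\Delta)+C\frac{BS}{\eta n}.$$
By (6), $\Delta\le16\gamma\eta=\epsilon u'(1)/4$ once $n\ge C\bar\Lambda$. By concavity, the average $\hat\pi:=\frac1n\sum_t\pi_t$ has $\mathbb E[V-\mathrm{EU}(\hat\pi)]\le\Delta$. Markov's inequality and (1) give (2). □

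### 8.3. Proof of Theorem 3

Define $E(B):=\max_k\min\{N_k,B^2\tau_k\}$ for $B\ge1$. This function is nondecreasing, and
$$1\le E(B)\le C\min\{\Lambda(B,p),\ 2^p\sqrt B\}.\tag{7}$$
The first upper bound follows from Lemma 8.5. The second follows from $\min\{N_k,B^2\tau_k\}\le(N_k^3\tau_k)^{1/4}\sqrt B$ and $N_k^3\tau_k\le8^{p+k}\tau_k\le8^pe^{8\rho^2}$.

The next lemma combines the Taylor decomposition of Kühn (2011) with the perceptron covering argument of Zhang (2002).

**Lemma 8.6.** *For $0<t\le1$, the unit ball of $\mathcal W$ has a cover of radius $t$, in the supremum norm on $\mathcal S_X$, whose log-cardinality is at most $Cp\ln(e/t)E(1/t)$.*

*Proof.* Take $K=K(1/t)$ and set $N_{-1}:=0$. Both $N_{K-1}$ and $\tau_K/t^2$ are at most $E(1/t)$. By a volume argument, the part of degree below $K$ has a cover of radius $t/4$ with at most $(1+8/t)^{N_{K-1}}$ elements.

Let $w'$ and $\Psi$ now denote the parts of $w$ and $\Phi$ of degree at least $K$. Let $T$ be a $t/4$-net of $\mathcal S_X$ with $|T|\le(1+8\rho/t)^p$. Start from $a=0$. While some $x\in T$ has $|\langle w'-a,\Psi(x)\rangle|>t/4$, add $\pm t\Psi(x)/(4\tau_K)$ to $a$, using the sign of this inner product.

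Each step reduces $\|w'-a\|^2$ by at least $t^2/(16\tau_K)$. There are therefore at most $16\tau_K/t^2$ steps, and at most $(2|T|+1)^{16\tau_K/t^2}$ possible outcomes. At the end $\|w'-a\|\le1$. Since $\|\Psi(x)-\Psi(x')\|\le\|x-x'\|$, the final error is at most $t/2$ on all of $\mathcal S_X$. Combining the two covers proves the lemma. □

Put $\eta:=\epsilon u'(1)$, and define
$$\mathcal J(w):=V-\mathrm{EU}(w)+\lambda\|w\|^2,\qquad\mathcal C:=\{w:\mathcal J(w)\le\eta\}.$$
Then $\mathcal J(w^\star)\le\eta/4$. For $w\in\mathcal C$ we have $\|w\|\le2B$, and Lemma 8.4 shows that $f_w:=u(Rw(X))$ satisfies $\mathbb E|f_w|\le C$. Let $\widehat{\mathrm{EU}}$ be the empirical expected utility. We bound $D:=\sup_{\mathcal C}|\widehat{\mathrm{EU}}-\mathrm{EU}|$ by chaining.

For each $j\ge0$, Lemma 8.6 gives a net of $\mathcal C$, contained in $\mathcal C$, with radius $4B2^{-j}$ and log-cardinality at most $H_j:=Cp(j+1)E(2^j)$. Let $w_j$ be the approximation of $w$ in this net, and put $w_{-1}:=0$. At level $j$ there are at most $e^{2H_j}$ increments $f_{w_j}-f_{w_{j-1}}$. Each is bounded by $12\gamma B2^{-j}$ and has expected absolute value at most $C$. Its second moment is therefore at most $CB2^{-j}$.

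For $M$ functions bounded by $b$, with variances at most $\sigma^2$, Bernstein's inequality bounds the expected largest deviation of their empirical means by a universal multiple of $\sigma\sqrt{\ln(2M)/n}+b\ln(2M)/n$ (Boucheron et al. 2013, Chapter 2). Let $J$ be the least integer with $8\gamma B2^{-J}\le\eta/32$, so that $B\le2^J\le CB$. Summing over the levels gives
$$\mathbb ED\le\frac\eta{32}+C\Big(\sqrt{\frac{B\Gamma^2}n}+\frac{B\Gamma^2}n\Big),\qquad\Gamma:=\sum_{j=0}^J\sqrt{2^{-j}H_j}.$$

The ratio $\Lambda(B,p)/B$ is nondecreasing in $B$ and at least one, while $\Lambda(B,p)/B^2$ is nonincreasing. Hence (7) gives $2^{-j}E(2^j)\le C\Lambda(B,p)/B$ for $j\le J$. The levels $j\le4p$ thus contribute at most $Cp^2\sqrt{\Lambda/B}$ to $\Gamma$. For $j>4p$, (7) gives $2^{-j}H_j\le Cp(j+1)2^{-j/4}$, so these levels contribute at most $C\sqrt p$.

It follows that $B\Gamma^2\le Cp^4\Lambda$. For $n\ge Cp^4\Lambda$ we get $\mathbb ED\le\eta/16$, and so $D\le\eta/4$ with probability at least $3/4$.

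We finish with the convex localization argument of van de Geer (2002). Let $\hat{\mathcal J}$ be $\mathcal J$ with $\widehat{\mathrm{EU}}$ in place of $\mathrm{EU}$. Suppose that $D\le\eta/4$ but $\hat w\notin\mathcal C$. Some $w$ on the segment from $w^\star$ to $\hat w$ then has $\mathcal J(w)=\eta$. Since $\hat w$ minimizes the convex function $\hat{\mathcal J}$,
$$3\eta/4\le\hat{\mathcal J}(w)\le\hat{\mathcal J}(w^\star)\le\eta/2,$$
a contradiction. So $\hat w\in\mathcal C$ with probability at least $3/4$, and (1) gives (2). □

### 8.4. Proof of Corollary 1

By Theorems 1 and 2, it suffices to estimate $\Lambda$ and $\bar\Lambda$. Write $r:=\rho\sqrt p$.

**(i)** Let $k_0\le\max\{r,\rho^2\}$ maximize $\Lambda_k$. The sequence $\ln(k!\Lambda_k)$ is concave, so $(k+1)\Lambda_{k+1}/\Lambda_k$ is nonincreasing. This ratio is therefore at most $k_0+1$ for $k\ge k_0$, and at least $k_0$ for $k<k_0$. Consequently,
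$$\frac{\Lambda_k}{\Lambda_{k_0}}\le\frac{s^k/k!}{s^{k_0}/k_0!},$$
with $s=k_0+1$ for $k\ge k_0$ and $s=k_0$ for $k<k_0$. Summing and applying Stirling's formula gives $\bar\Lambda\le C\sqrt{k_0+1}\,\Lambda\le Cp^{1/4}\Lambda$.

We always have $\bar\Lambda\le Be^r$. Under the stated condition on $B$, the index $k=\lfloor r\rfloor$ gives $\Lambda_k=Br^k/k!\ge cBe^rp^{-1/4}$.

**(ii)** Put $\ell:=\ln B/\ln(\sqrt p/\rho)$. For large $B$ and $p\ge\ln^2B$, we have $0<\ell\le r/2$. For $k\le\ell$, the terms $\Lambda_k=Br^k/k!$ at least double at each step. For $k\ge\ell$, they equal $B^2\rho^{2k}/k!$. Therefore
$$\bar\Lambda\le2\Lambda_{\lfloor\ell\rfloor}+e^{\rho^2}\Lambda_{\lceil\ell\rceil}\le C\Lambda.\tag{8}$$

**(iii)** If $a<2$, then $B\le\Lambda\le\bar\Lambda\le Be^r=B^{1+o(1)}$. If $a\ge2$, then $\ell\sim2\ln B/(a\ln\ln B)$. For $k\in\{\lfloor\ell\rfloor,\lceil\ell\rceil\}$ we have $k!=B^{2/a+o(1)}$ and $k!\Lambda_k=B^{2+o(1)}$. Now apply (8).

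**(iv)** We have
$$\frac{\bar\Lambda}{B^2}=\sum_k\frac{\rho^{2k}}{k!}\min\Big\{1,\frac{(\sqrt p/\rho)^k}B\Big\}.$$
If $\ln p=o(\ln B)$, this tends to zero by dominated convergence. Otherwise $p\ge B^\delta$ along a subsequence, for some $\delta>0$. For a fixed $k>2/\delta$, we then eventually have $\Lambda_k=B^2\rho^{2k}/k!$ on that subsequence. □

### 8.5. Proof of Theorem 4

**(i)** Since $yu'(y)\le2(u(y)-u(y/2))$, a utility that is bounded above has elasticity zero. So $u$ is unbounded above, and $\tilde u(z)\to\infty$ as $z\downarrow0$. The function $\tilde u$ is finite and continuous on $(0,\infty)$, and strictly decreasing where it is positive. Define $s_j$ by $\tilde u(s_j)=4^j$, and put $\delta_j:=1-s_{j+1}/s_j$. Since $s_j\downarrow0$, we have $\sum_j\delta_j=\infty$.

We first show that $\liminf_j\delta_j=0$. Let $y\to\infty$ along a sequence on which $yu'(y)/u(y)\to1$, and put $z:=u'(y)$. Then $z\to0$ and $\tilde u(z)=u(y)-yz=o(yz)$. Choose $j$ with $4^{j-1}<\tilde u(z)\le4^j$, so that $j\to\infty$ and $s_j\le z$. From $4^{j+1}\ge u(y)-s_{j+1}y\ge y(z-s_{j+1})$ we obtain
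$$\delta_j\le1-\frac{s_{j+1}}z\le\frac{16\,\tilde u(z)}{yz}\longrightarrow0 .$$

Now fix $\zeta\in(0,1)$. There are arbitrarily large $j$ with
$$\delta_j\le\zeta/2\qquad\text{and}\qquad\delta_j^2\le\zeta\delta_{j+1}.$$
Otherwise, for all large $j$, the inequality $\delta_j\le\zeta/2$ would imply $\delta_{j+1}<\delta_j/2$. Since $\liminf_j\delta_j=0$, the series $\sum_j\delta_j$ would then converge.

For such a $j$, apply Lemma 8.3 with $z_0:=s_{j+1}$ and $z_1:=2s_j-s_{j+1}$. Their midpoint is $s_j$, and $z_1-z_0\le4\delta_jz_0$. Any maximizer $y_0$ defining $\tilde u(z_0)$ satisfies
$$4\tilde u(z_0)=\tilde u(s_{j+2})\ge\tilde u(z_0)+y_0\delta_{j+1}z_0 .$$
So we may take $y:=4\tilde u(z_0)/(\delta_{j+1}z_0)$, which gives $\kappa\le128v\delta_j^2/\delta_{j+1}\le128v\zeta$. Lemma 8.2 with one point yields $n^\star(B,p)>B/(1024v\zeta)$ for all large $B$. As $\zeta$ is arbitrary, (i) follows.

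**(ii)** Let $u(y)=y$ for $y\le y_1:=1$, and let $u$ have slope $2^{-j}$ on $[y_j,y_{j+1}]$, with breakpoints chosen inductively below. Assumption 1 holds with $\gamma=1$, and $v=1/4$.

Given $y_1,\dots,y_j$, put $s:=2^{-j}$ and $D:=u(y_j)-sy_j=\tilde u(s)\ge1/2$. Choose $B=y_{j+1}\ge2y_j$ so large that $3D/B\le s/2$ and $h(B)\ge72D/s$. Set
$$z_0:=s-3D/B,\qquad z_1:=s+3D/B,\qquad\theta:=v/(4D).$$
Let $P_i$ have mass $\theta$ at $1$, mass $\theta z_i$ at $-1$, and its remaining mass at 0.

Then $g_i(a)=\theta(u(a)-z_ia)$ for $a\ge0$, and $g_i(a)\le0$ for $a<0$. Both maxima are attained in $[0,B]$. We have $V_0=g_0(B)=v$, $0\le V_1\le v$, and $\max(g_0+g_1)=2\theta D=v/2$. The chi-square divergence is at most
$$\frac{2\theta(z_1-z_0)^2}{z_0}\le\frac{9D}{sB^2}.$$
Thus $P_0,P_1$ form a $(B,\,9D/(sB^2))$-pair. Lemma 8.2 with one point gives $n^\star(B,1)>sB^2/(72D)\ge B^2/h(B)$. □
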